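# The Asymptotically Optimal Latency–Security Trade-off of Blockchain Radio Access Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain radio access network (B-RAN) serves a request only after the blockchain has confirmed it, so security is paid for in latency. Ling, Le, Wang, Ding and Gao described this trade-off for a fixed confirmation depth, one attack, and no propagation delay. We optimize over all confirmation rules, against all attacks in the Poisson longest-chain model with delay at most $\Delta$. Let the honest mining rate be one and the attacker's rate be $\beta<g=1/(1+\Delta)$. Assume that these parameters are known, block size is unlimited, and the traffic intensity is below one. We prove that the least mean access latency at attack probability $\epsilon$, queuing included, is
$$\frac{\ln(1/\epsilon)}{g\ln(g/\beta)-g+\beta}$$
up to an additive $O(1)$ when $\Delta=0$ and $O(\ln\ln(1/\epsilon))$ when $\Delta>0$. An explicit sequential test attains this value. Confirmation at a fixed depth or after a fixed time has a strictly larger leading constant. The asymptotic gain that we prove over fixed depth tends to a factor of two as $\beta\to1$ when $\Delta=0$, and is unbounded as $\beta\to0$ when $\Delta>0$.

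## I. Introduction

Wireless capacity is divided among many operators and owners of access points, who have little reason to trust each other. The blockchain radio access network (B-RAN) [1] lets them pool this capacity by recording access contracts in a public ledger. A service provider (SP) must then decide when a contract is safe enough to honor. An early decision exposes it to an alternative history attack, and a late one keeps the user waiting.

Ling *et al.* [2] gave the first analytical model of this decision. Their SP waits for $N$ confirmations, blocks spread instantly, and the attacker starts a private fork when the request is issued. Their concluding result, [2, Theorem 3], describes the latency–security trade-off as the curve traced by the mean latency and the attack probability as $N$ varies. Kouvakis *et al.* [3] added finite blocks and rejected requests to the model and kept the same confirmation rule.

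Much is also known about the underlying protocol. Nakamoto [4] and Rosenfeld [5] analyzed the private attack. Dembo *et al.* [6] and Gaži *et al.* [7] found the largest attacker rate that can be tolerated under bounded delay; see also Blake *et al.* [8]. Li *et al.* [9], Guo and Ren [10], Gaži *et al.* [11], Doger and Ulukus [12], and Cao and Guo [13] bounded the risk under arbitrary attacks for a fixed depth or a fixed waiting time. Cao and Guo [14] later identified an optimal attack on a fixed depth. The idea of combining depth with elapsed time appears in the work of Sompolinsky and Zohar [15], Grunspan and Pérez-Marco [16], and Neumayer *et al.* [17]. The last of these, which is closest to our study, shows that time-dependent policies can accept sooner against a private attacker. Li *et al.* [18] estimate risk from the observed blocks in a different protocol.

To our knowledge, three issues remain open. 1) There is no sharp lower bound on latency that holds for every confirmation rule. 2) An attacker can pre-mine, delay messages and feed blocks to the SP, and it is not known how much an adaptive rule can gain under such manipulation. 3) An adaptive rule releases requests in irregular bursts, which could cost in the service queue what was saved in confirmation.

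We resolve these issues to leading order in $\ln(1/\epsilon)$. Under the assumptions stated in the abstract, put $D=g\ln(g/\beta)-g+\beta$. Our contributions are as follows.

- We give a sequential rule whose failure probability is at most $\epsilon$ under every attack. It uses only the SP's own clock and the blocks that the SP has received.
- We prove that its mean access latency is at most $\ln(1/\epsilon)/D+O(1)$ under every attack. Queuing thus costs only a constant.
- We prove that no rule improves on this by more than $O(1)$ if $\Delta=0$, or by more than $\ln\ln(1/\epsilon)/(2D)+O(1)$ if $\Delta>0$.
- We show that fixed depth and fixed time have strictly worse leading constants. For small $\epsilon$, our trade-off therefore beats the curve of [2], and any guarantee that could be proved for the rules studied in [9]–[14].

Section II describes the framework, and Section III the mining model. Section IV bounds the effect of the queue. Sections V and VI treat latency and security, and Section VII combines them into the trade-off. Section VIII concludes. The longer proofs are in the Appendix, and Table I lists the main symbols.

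**Table I. Main symbols**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\lambda^a,\lambda^c$ | Arrival and service rates | $\beta$ | Attacker's mining rate |
| $s$ | Number of access links | $\Delta$ | Delay bound |
| $\rho=\lambda^a/(s\lambda^c)$ | Traffic intensity | $g=1/(1+\Delta)$ | Guaranteed growth rate |
| $t_k,T_k,b_k$ | Arrival, confirmation, start of service | $\theta,\kappa$ | $\ln(g/\beta)$ and $g-\beta$ |
| $h(X),m(X),r(X)$ | Height, mining time, reception time | $D$ | $\theta g-\kappa$ |

## II. B-RAN Framework

### A. Access Workflow

We keep the traffic model of [2]. The unit of time is the mean interval between honest blocks, so $\lambda^b=1$. Requests arrive at the epochs $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda^a$. Their service times $\tau_k^c$ are independent and exponential with rate $\lambda^c$. Arrivals, service times and mining are mutually independent. There are $s$ links, and we assume $\rho<1$. We write $\Phi=\{\lambda^a,\lambda^b,\lambda^c,s\}$.

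Request $k$ is confirmed at a time $T_k$. It then joins a first-come-first-served queue and starts service at time $b_k$. Its access latency is $b_k-t_k$.

### B. Consensus Mechanism

We use the longest-chain protocol with bounded delay [6], [9]. The model of [2] has $\Delta=0$.

The genesis block has height $0$, counts as honest, and is known to all nodes at time $0$. Every other block has a parent that was mined earlier. The *chain* of a block $X$ is the path from genesis to $X$. We say that $X$ *extends* $B$ if this chain contains $B$; in particular, $B$ extends itself.

A node that knows a block knows its chain, and a miner knows its own block at once. A block known to one honest node at time $t$ is known to all of them by $t+\Delta$. Each honest node adopts a longest chain that it knows, and honest miners build on their adopted chains. As usual, miners are many and small, so each honest block has a different miner. These rules imply the following fact.

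**(F)** If an honest node knows $X$ at time $t$, then every honest block mined after $t+\Delta$ has a parent of height at least $h(X)$.

The SP is an honest node that does not mine. It receives $X$ at a time $r(X)\ge m(X)$, and $r(X)\le m(X)+\Delta$ if $X$ is honest. Let $h_t$ be the largest height known to the SP at time $t$, with $h_t=0$ for $t<0$.

### C. Confirmation Rules

Request $k$ reaches the SP at $t_k$ and the miners by $t_k+\Delta$. A block *covers* the request if its chain contains the request or a conflicting contract. Genesis covers no request. Since block size is unlimited, every honest block mined after $t_k+\Delta$ covers request $k$.

A *confirmation rule* chooses, for each $k$, a stopping time $T_k\ge t_k$ and a covering block $B_k$ known by then. It may use everything the SP has observed, as well as private randomness. If $B_k$ records a conflicting contract, the request is void. We let it occupy a link anyway, which can only increase latency.

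Two rules serve as benchmarks. The *depth-$N$ rule* confirms the first covering block of the SP's chain once $N-1$ blocks follow it. The *time-$\tau_0$ rule* confirms a covering block at $t_k+\tau_0$, or as soon afterwards as one is known.

## III. Mining Model

### A. Attacker's Model

Honest and adversarial blocks are mined according to independent Poisson processes of rates $1$ and $\beta$. Let $A(t)$ count the adversarial blocks up to time $t$, and put $A(y,t]=A(t)-A(y)$.

The attacker sees the entire past but no future mining epochs. It chooses the parent, content and release time of each of its blocks. It also chooses all delivery times within the delay bound, and it breaks all ties. Any such strategy is an *attack*. This includes pre-mining and the give-up strategies of [2].

Request $k$ *fails* if some honest node adopts, at some time $t\ge T_k$, a chain without $B_k$. The performance of a rule is
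$$\mathsf L=\sup_{k,\ \mathrm{attacks}}\mathbb E[b_k-t_k],\qquad \mathsf S=\sup_{k,\ \mathrm{attacks}}\Pr\{\text{request }k\text{ fails}\}.$$
The optimal trade-off is $\mathsf L^*(\epsilon)=\inf\{\mathsf L:\mathsf S\le\epsilon\}$, where the infimum is over all rules.

We assume $0<\beta<g$ throughout, which is the security region of the protocol [6]–[8]. Put
$$\theta=\ln(g/\beta),\qquad \kappa=g-\beta,\qquad D=\theta g-\kappa,\qquad D_0=\kappa-\theta\beta .$$
The numbers $D$ and $D_0$ are the two relative entropy rates between Poisson processes of rates $g$ and $\beta$, so both are positive. Note also that $\beta(e^\theta-1)=\kappa$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Phi,\beta,\Delta$ and on auxiliary parameters fixed in terms of these. They never depend on $\epsilon$, the threshold $a$ introduced below, the request, or the attack.

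### B. Growth of the Honest Chain

We use a standard renewal construction [9], [13]. Let $e_0=0$, let $p_i$ be the first honest mining epoch after $e_{i-1}$, and let $e_i=p_i+\Delta$. The block mined at $p_i$ is the $i$th *pacer*, and $(e_{i-1},e_i]$ is the $i$th *cycle*. The cycles are independent and identically distributed, with length $U=\Delta+\mathrm{Exp}(1)$ of mean $1/g$.

Let $G(t)$ count the pacers up to time $t$, and define
$$\Lambda(t)=\theta G(t)-\kappa t .$$
Let $\hat h(t)$ be the largest height of an honest block mined by time $t$. Pacers are more than $\Delta$ apart, so (F) gives, under every attack,
$$\hat h(t)-\hat h(y)\ge G(t)-G(y)-1,\qquad y\le t. \tag{1}$$

**Lemma 1.** (i) There is a martingale $M$ with $0\le G(t)-gt-gM(t)\le1$ such that
$$\mathbb E\,e^{y(M(\zeta+t)-M(\zeta))}\le e^{y^2t},\qquad |y|\le1,\ t\ge0, \tag{2}$$
for every finite stopping time $\zeta$. In particular, bounded stopping times $\zeta\le\zeta'$ satisfy
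$$\big|\mathbb E[\Lambda(\zeta')-\Lambda(\zeta)]-D\,\mathbb E[\zeta'-\zeta]\big|\le\theta. \tag{3}$$

(ii) Fix $\eta>0$ and set
$$F(v,t)=|G(t)-G(v)-g(t-v)|+|A(t)-A(v)-\beta(t-v)|-\eta|t-v|.$$
Let $K_v=\sup_{t\ge0}F(v,t)$ for deterministic $v\ge0$, and $K^+_\zeta=\sup_{t\ge\zeta}F(\zeta,t)$ for a finite stopping time $\zeta$. Each of these variables exceeds $z$ with probability at most $Ce^{-cz}$, uniformly in $v$ and $\zeta$.

*Proof.* The counting process $G$ has intensity $0$ on the intervals $(p_i,e_i]$ and intensity $1$ elsewhere. Its compensator is $t-\Delta G(t)+d(t)$, where $d(t)=(e_{G(t)}-t)^+\in[0,\Delta]$. The compensated process $M$ therefore satisfies $G(t)-gt-gM(t)=g\,d(t)\in[0,1]$.

The exponential supermartingale of a counting process of intensity at most one bounds the left side of (2) by $\exp\{(e^y-1-y)t\}\le e^{y^2t}$. Optional stopping gives (3).

The bound (2) also holds for $A(t)-\beta t$. Apply Chernoff's inequality with $|y|=\min(1,\eta/4)$. The increment of either martingale over $(\zeta,\zeta+n]$, or over $((v-n)^+,v]$, exceeds $(\eta n+z)/2$ in absolute value with probability at most $2e^{-c(n+z)}$. Sum over the integers $n\ge1$. Since $G$ and $A$ are monotone, passing from integer to real times changes the suprema by at most a constant. ∎

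The next lemma is a version of the Nakamoto-block argument of Dembo *et al.* [6]. We include a proof for completeness.

**Lemma 2.** There is a set of honest blocks, called *anchors*, that is determined by the mining epochs alone and has the following properties.

1. Under every attack, each honest block mined after an anchor extends that anchor.
2. If $n(v)$ is the mining time of the first anchor after $v+\Delta$, then $\Pr\{n(v)-v>y\}\le Ce^{-c\sqrt y}$ for all $v,y\ge0$.

*Proof.* See Appendix A.

## IV. B-RAN Queuing Model

Under an adaptive rule and an active attacker, the input to the service queue need not be Markovian or stationary. In place of the Markov chain of [2], we use a comparison that holds on every sample path.

For $\gamma\in(\rho,1)$, let $\mathsf W_\gamma$ be the stationary mean wait in an M/M/$s$ queue with arrival rate $\lambda^a/\gamma$ and service rate $\lambda^c$. It is finite and is given by the Erlang C formula.

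**Lemma 3.** Suppose that $T_1\le T_2\le\cdots$ and that requests are served in this order. Let $Q_k=\max_{j\le k}\{T_j+\gamma(t_k-t_j)\}$. Then
$$\mathbb E[b_k-t_k]\le\mathbb E[Q_k-t_k]+\mathsf W_\gamma .$$

*Proof.* For $j\le s$ we have $b_j=T_j$. For $j>s$, the time $b_j$ is the maximum of $T_j$ and the $s$th largest of the numbers $b_i+\tau_i^c$ with $i<j$. Hence $b_k$ is nondecreasing in $(T_1,\dots,T_k)$, and a common shift of these times shifts $b_k$ by the same amount.

By definition, $T_j\le(Q_k-\gamma t_k)+\gamma t_j$ for $j\le k$. Thus $b_k\le Q_k+(b_k'-\gamma t_k)$, where $b_k'$ is the start of service in the queue with arrival times $\gamma t_j$ and the same service times. This is an M/M/$s$ queue started empty, so its waits are stochastically smaller than the stationary wait [19]. ∎

## V. Latency Analysis of B-RAN

### A. Sequential Confirmation

Suppose that a chain gains $n$ blocks in time $t$. Then $\theta n-\kappa t$ is the log-likelihood ratio of Poisson rate $g$ against rate $\beta$, the statistic of Wald's sequential test [20]. Our rule requires this statistic to be large when measured from every block on which a rival chain could be built.

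Fix a threshold $a>0$ and let $\phi(y)=2\ln(1+|y|)$. A request that arrived at time $u$ *passes* at time $t\ge u$, with a known covering block $B$, if
$$\theta\big(h_{t-2\Delta}-h(X)\big)-\kappa\big(t-r(X)\big)\ \ge\ a+\phi\big(r(X)-u\big) \tag{4}$$
for every block $X$ known at time $t$ that does not extend $B$. These blocks $X$ include all proper ancestors of $B$. The penalty $\phi$ pays for the attacker's freedom to choose where its fork begins.

Let $T_k^0$ be the first time at which request $k$ passes, and let $B_k$ be a block with which it does so. This first time is attained, because the test can become satisfied only at $t_k$ or at a time of the form $r(X)$ or $r(X)+2\Delta$. The *sequential rule* confirms $B_k$ at $T_k=\max_{j\le k}T_j^0$, so requests stay in order of arrival.

### B. Bound on Latency

The process $\Lambda$ has drift $D$, so the statistic should reach $a$ in time about $a/D$. The attacker can add constraints to (4) by revealing a fork, but a privately mined fork loses score at rate $D_0$. Such interference therefore costs only a constant on average.

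**Theorem 1.** If $\rho<1$ and $0<\beta<g$, then the sequential rule satisfies $\mathsf L\le a/D+C$ for every $a>0$.

*Proof.* See Appendix B.

## VI. Security Considerations

### A. Probability of Successful Attack

The attacker has some control over when the test is passed. The following bound allows for this.

**Theorem 2.** If $0<\beta<g$, then the sequential rule satisfies
$$\mathsf S\le(3+\Delta)\,e^{\theta+\kappa\Delta-a}$$
for every $a>0$.

*Proof.* See Appendix C.

### B. Limit Imposed by the Private Attack

In the *slow network*, every honest block is delivered to other nodes after exactly $\Delta$, and every request reaches the miners after exactly $\Delta$. The *private attack* on request $k$ uses this network. At time $t_k$ it starts a secret fork on a highest honest block. It publishes the fork at the first time $t\ge T_k$ at which the fork is higher than every honest block. For $\Delta=0$ this is the attack of [2] by an attacker who never gives up.

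**Theorem 3.** Let $0<\beta<g$ and $0<\epsilon\le1/e$. Consider any confirmation rule and any $k$. If the private attack makes request $k$ fail with probability at most $\epsilon$, then in the slow network with no attacker,
$$\mathbb E[T_k-t_k]\ \ge\ \frac{\ln(1/\epsilon)-\tfrac12\mathbf 1_{\{\Delta>0\}}\ln\ln(1/\epsilon)}{D}-C .$$
The constant $C$ does not depend on the rule.

*Proof.* See Appendix D.

## VII. Latency–Security Trade-off

The preceding bounds combine into our main result.

**Theorem 4.** Let $\rho<1$, $\Delta\ge0$ and $0<\beta<g$. There is a constant $C=C(\Phi,\beta,\Delta)$ such that, for all $0<\epsilon\le1/e$,
$$-\mathbf 1_{\{\Delta>0\}}\frac{\ln\ln(1/\epsilon)}{2D}-C\ \le\ \mathsf L^*(\epsilon)-\frac{\ln(1/\epsilon)}{D}\ \le\ C .$$
The sequential rule with $a=\ln(1/\epsilon)+\theta+\kappa\Delta+\ln(3+\Delta)$ achieves the upper bound.

*Proof.* For this threshold, Theorem 2 gives $\mathsf S\le\epsilon$, and Theorem 1 bounds $\mathsf L$. The lower bound follows from Theorem 3, since $b_k\ge T_k$. ∎

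Both bounds hold for each request separately, so they also hold for long-run average latency. We next compare with the benchmark rules. Define
$$D_{\rm fix}=g\max_{y\ge0}\Big\{y-\ln\mathbb E\,e^{\beta(e^y-1)U}\Big\}.$$

**Proposition 1.** Fix $\Delta\ge0$ and $0<\beta<g$, and let $\epsilon\to0$.

1. We have $0<D_{\rm fix}<D$. A depth-$N$ rule with $\mathsf S\le\epsilon$ has $\mathsf L\ge(1-o(1))\ln(1/\epsilon)/D_{\rm fix}$.
2. There is $D'\in(0,D)$ such that a time-$\tau_0$ rule with $\mathsf S\le\epsilon$ has $\mathsf L\ge(1-o(1))\ln(1/\epsilon)/D'$.
3. If $\Delta>0$, a depth-$N$ rule with $\mathsf S\le\epsilon$ also has $\mathsf L\ge(1-o(1))\dfrac{1+\Delta}{2\Delta-\ln\Delta}\ln(1/\epsilon)$.

*Proof.* See Appendix E.

The proof of part 1 uses only the private attack and the confirmation delay, so it applies to the curve of [2, Theorem 3]. For $\Delta=0$,
$$D=\ln\frac1\beta-1+\beta,\qquad D_{\rm fix}=\ln\frac{(1+\beta)^2}{4\beta},$$
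and $D/D_{\rm fix}\to2$ as $\beta\to1$. For $\Delta>0$, the coefficient in part 3 does not depend on $\beta$, whereas $1/D\to0$ as $\beta\to0$. The gain over fixed depth is then unbounded.

The source of the gain is simple. A fixed depth is most easily defeated when the honest miners are unusually slow or fork unusually often. The SP can see these events, and waiting longer when they occur costs little on average.

We have not optimized the constant in Theorem 4. In the setting of [2], however, the gain in confirmation delay is explicit at finite $\epsilon$.

**Proposition 2.** Let $\Delta=0$ and $0<\epsilon<\beta<1$. Let $H(t)$ count the blocks received within time $t$ of a request's arrival. Confirm the first of them at the first time $\tau$ with $\theta H(\tau)-\kappa\tau\ge\ln(\beta/\epsilon)$. Under the private attack, the failure probability is at most $\epsilon$ and $\mathbb E\tau\le\ln(1/\epsilon)/D$.

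*Proof.* Given $\tau$ and $H(\tau)$, the length $Y$ of the fork is Poisson with mean $\beta\tau$. By the gambler's ruin formula, the failure probability is at most
$$\mathbb E\,\beta^{H(\tau)+1-Y}=\beta\,\mathbb E\,e^{-\theta H(\tau)+\kappa\tau}\le\epsilon .$$
The statistic has drift $D$ and overshoots its threshold by at most $\theta$. Wald's identity gives $D\,\mathbb E\tau\le\ln(\beta/\epsilon)+\theta=\ln(1/\epsilon)$. ∎

**Table II. Mean confirmation delay, in block times, against the private attack ($\Delta=0$, $\epsilon=10^{-6}$, queuing excluded)**

| $\beta$ | Least sufficient depth, from [2, Corollary 2] | Upper bound of Proposition 2 | $D/D_{\rm fix}$ |
|---|---|---|---|
| $1/5$ | 19 | 17.1 | 1.38 |
| $1/3$ | 40 | 32.0 | 1.50 |
| $1/2$ | 99 | 71.6 | 1.64 |

## VIII. Conclusions

We determined the optimal latency–security trade-off of B-RAN to leading order, for known mining rates, bounded delay, unlimited block size and a stable queue. Its slope is the reciprocal of the relative entropy rate between guaranteed honest growth and adversarial mining. A sequential test attains this slope against every attack, while fixed depth and fixed time do not. Without delay, the result is tight up to an additive constant. With delay, a gap of order $\ln\ln(1/\epsilon)$ remains open.

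## Appendix

### A. Proof of Lemma 2

The sequence $\Gamma_i=i-A(e_i)$ is a random walk with drift $1-\beta/g>0$. Call cycle $i$ *clean* if its pacer is the only block mined in it and $p_i-e_{i-1}>\Delta$. For $i\ge3$, the $i$th pacer is an *anchor* if cycles $i-2,\dots,i+2$ are clean and
$$\Gamma_j\le\Gamma_{i-3}\quad(0\le j\le i-3),\qquad \Gamma_l\ge\Gamma_{i+2}\quad(l\ge i+2). \tag{5}$$

*Property 1.* Let $B$ be such an anchor, and suppose that some later honest block does not extend it. Take the first one, mined at time $t^*$ in cycle $l$. Since cycle $i$ is clean, $l>i$. Let $P$ be the parent of this block, and let $X$ be the last honest block in the chain of $P$. Then
$$h(P)\le h(X)+A(m(X),t^*]. \tag{6}$$
By the minimality of $t^*$, the block $X$ was mined before $B$.

If $X$ is genesis, then $h(P)\ge l-1$ by (F). But $\Gamma_l\ge\Gamma_{i-3}+4\ge4$ gives $A(e_l)\le l-4$, which contradicts (6). So $X$ was mined in some cycle $j$ with $1\le j<i$.

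Suppose that $j\ge i-2$ and $l\le i+2$. Then (6) gives $h(P)\le h(X)$. Since $p_i>m(X)+\Delta$ and $t^*>p_i+\Delta$, fact (F) gives $h(P)\ge h(B)>h(X)$, a contradiction.

Otherwise $j\le i-3$ or $l\ge i+3$. In the first case $\Gamma_l-\Gamma_{j-1}\ge\Gamma_{i+1}-\Gamma_{i-3}=4$. In the second, $\Gamma_l-\Gamma_{j-1}\ge\Gamma_{i+2}-\Gamma_{i-2}=4$. Either way $A(e_{j-1},e_l]\le l-j-3$. Applying (F) along the pacers $j+2,\dots,l-1$ gives $h(P)\ge h(X)+l-j-2$, which again contradicts (6).

*Property 2.* Fix an integer $q\ge3$. After the first cycle that ends at or after $v+\Delta$, form $q$ consecutive groups of $2q+1$ cycles. Call the middle index $i$ of a group a *candidate* if the five central cycles are clean and (5) holds for $j\ge i-q-1$ and $l\le i+q$.

These events are independent across groups. Reversing the increments in the first half of (5) shows that each has probability at least
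$$c_0=\Pr\{\text{a cycle is clean}\}^5\,\Pr\{\inf_n\Gamma_n\ge0\}^2>0 .$$
Hence, outside an event of probability $Ce^{-cq}$, a candidate exists and all groups end before $v+C_1q^2$, for a suitable constant $C_1$.

Suppose that this candidate is not an anchor. Then some interval $I$, with an endpoint in $[v,v+C_1q^2]$, contains at least $q-1$ pacers and more adversarial blocks than pacers. Let $v'$ be the integer part of that endpoint, and take $\eta=\kappa/2$ in Lemma 1. Writing $G(I)$ and $A(I)$ for the two counts, we get
$$0>G(I)-A(I)\ge\kappa|I|-2K_{v'}-\eta(|I|+2).$$
Thus $|I|\le C(1+K_{v'})$, and so $q-1\le G(I)\le C(1+K_{v'})$. By a union bound over $v'$, this has probability at most $Cq^2e^{-cq}$. Taking $q$ of order $\sqrt y$ completes the proof. ∎

### B. Proof of Theorem 1

Condition on the arrival times, fix $k$, and put $u=t_k$. Fix $\rho<\gamma<\gamma_1<1$ and let $\delta=\gamma/(\gamma_1D)$, so that $\delta<1/D$. Choose $\eta\in(0,1)$ so small that, with $\eta'=(3\theta+1)\eta$,
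$$(\theta+1)\eta\le D_0,\qquad (D-\eta')(1-\eta)-\eta\ge\gamma_1D,\qquad (D+\theta\eta)\delta<1. \tag{7}$$

*Step 1: a sufficient condition that does not depend on the attack.* Define
$$\Psi(v)=\sup_{0\le y\le n(v),\ r\ge y}\big\{\Lambda(y)+\theta A(y,r]-\kappa(r-y)+\phi(r-v)\big\}.$$
We claim that a request arriving at $v$ passes at time $t+3\Delta$ whenever $t\ge0$ and
$$\Lambda(t)\ge a+\theta+3\kappa\Delta+\Psi(v). \tag{8}$$

Since $\Psi(v)\ge\Lambda(y)$ for $y\le n(v)$, condition (8) forces $t>n(v)$. The anchor $B$ mined at $n(v)$ covers the request and is known to the SP at $t+3\Delta$.

Let $X$ be a known block that does not extend $B$, and put $r=r(X)$. By Lemma 2, the last honest block in its chain was mined at some time $y\le n(v)$. Hence $h(X)\le\hat h(y)+A(y,r]$. Also $h_{t+\Delta}\ge\hat h(t)$. By (1), the left side of (4) at time $t+3\Delta$ is at least
$$\Lambda(t)-\Lambda(y)-\theta A(y,r]+\kappa(r-y)-\theta-3\kappa\Delta .$$
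By (8), this is at least $a+\phi(r-v)$, which proves the claim.

*Step 2: one bound for all earlier requests.* Let
$$K=K_u+\sup_{0\le v\le u}\{n(v)-v-\eta(u-v)\}.$$
The function $n$ is nondecreasing, so the supremum is at most $1+\sum_{0\le i\le u}\big(n(u-i)-(u-i)-\eta i\big)^+$. Lemmas 1 and 2 now give $\mathbb EK\le C$.

Fix $v\le u$ and put $z=u-v$. For $y\le n(v)$ and $r\ge y$,
$$\begin{aligned}
\Lambda(y)-\Lambda(u)&\le D(y-u)+\theta K+\theta\eta|y-u|,\\
\theta A(y,r]-\kappa(r-y)&\le-D_0(r-y)+2\theta K+\theta\eta(|y-u|+|r-u|),\\
\phi(r-v)&\le C+\eta|r-u|+\eta z .
\end{aligned}$$
Use $|r-u|\le(r-y)+|y-u|$ and the first inequality of (7). The sum of the three lines is then at most
$$D(y-u)+\eta'|y-u|+3\theta K+\eta z+C .$$
The function $x\mapsto Dx+\eta'|x|$ is increasing and subadditive, and $y-u\le K-(1-\eta)z$. The second inequality of (7) therefore yields
$$\theta+3\kappa\Delta+\Psi(v)\le\Lambda(u)+\xi-\gamma_1D(u-v)\qquad\text{for all }v\in[0,u], \tag{9}$$
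where $\xi=C(1+K)$.

*Step 3: passage times.* For $\ell\ge0$ let $\sigma(\ell)=\inf\{t\ge0:\Lambda(u+t)-\Lambda(u)\ge\ell\}$. The overshoot is at most $\theta$, so (3) and monotone convergence give
$$\mathbb E\sigma(a)\le(a+2\theta)/D. \tag{10}$$

Let $J=\sup_{0\le\ell\le a}\{\sigma(\ell)+\delta(a-\ell)\}-\sigma(a)$, which is nonnegative. Rounding $a-\ell$ down to an integer $i$ shows that
$$J\le\delta+\sum_{1\le i\le a}\delta i\,\mathbf 1\{\sigma(a)-\sigma(a-i)<\delta i\}.$$
On the $i$th event, $\Lambda$ rises by at least $i-\theta$ within time $\delta i$ of the stopping time $\zeta=u+\sigma(a-i)$. This requires $\theta K_\zeta^+\ge i-\theta-(D+\theta\eta)\delta i$. By (7) and Lemma 1, the event has probability at most $Ce^{-ci}$. Hence $\mathbb EJ\le C$.

Finally, with $K'=K^+_{u+\sigma(a)}$, we have $\mathbb EK'\le C$ and, on every sample path,
$$\sigma(a+\xi)\le\sigma(a)+\frac{\xi+\theta K'}{D-\theta\eta}. \tag{11}$$

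*Step 4: the queue.* Fix $j\le k$. Put $z=u-t_j$ and $\ell=a+\xi-\gamma_1Dz$, so that $\gamma z=\delta(a+\xi-\ell)$. By (8) and (9), $T_j^0\le t+3\Delta$ for every $t\ge0$ with $\Lambda(t)-\Lambda(u)\ge\ell$. We choose such a $t$ in three cases.

- If $\ell\ge a$, take $t=u+\sigma(a+\xi)$. Then $t-u+\gamma z\le\sigma(a+\xi)+\delta\xi$.
- If $0\le\ell<a$, take $t=u+\sigma(\ell)$. Then $t-u+\gamma z\le\sigma(a)+J+\delta\xi$.
- If $\ell<0$, take $t=u+\delta\min(0,\ell+\theta K)$, which is at least $u-\gamma z\ge0$. This choice is clearly valid if $t=u$. If $t<u$, then (7) gives $\Lambda(t)-\Lambda(u)\ge-(D+\theta\eta)(u-t)-\theta K\ge\ell$. Since $\delta a\le\sigma(a)+J$, we get $t-u+\gamma z\le\sigma(a)+J+\delta(\xi+\theta K)$.

Replacing $T_j$ by $T_j^0$ does not change $Q_k$, because $t_k-t_j$ decreases in $j$. The three cases and (11) thus give
$$Q_k-u\le\sigma(a)+J+C(1+K+K').$$
Take expectations and apply (10) and Lemma 3. ∎

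### C. Proof of Theorem 2

Fix an attack and condition on the arrival times. Put $u=t_k$, $T=T_k^0$ and $B=B_k$, and work on the event $\{T<\infty\}$. Applying (4) to genesis shows that $T>2\Delta$.

Start fresh cycles at $T$: let $e_0'=T$, and let $e_i'$ be $\Delta$ plus the first honest mining epoch after $e'_{i-1}$. Every honest node knows a block of height $h_{T-2\Delta}$ by time $T-\Delta$. By induction, every honest node knows a block of height at least $h_{T-2\Delta}+i$ by time $e_i'$.

Suppose that request $k$ fails. We choose a time $t^*$ and a block $P$ as follows.

- If some honest block mined after $T-\Delta$ does not extend $B$, let $t^*$ be the mining time of the first such block, and let $P$ be its parent.
- Otherwise, let $t^*\ge T$ be a time of failure, and let $P$ be the tip of the offending chain.

In both cases $P$ does not extend $B$, and the last honest block $X$ in its chain was mined by $T-\Delta$. So the SP knows $X$ at time $T$, and $X$ satisfies (4).

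Let $i\ge1$ be the least index with $t^*\le e_i'$. An honest node adopted the chain of $P$ as a longest one, so
$$h_{T-2\Delta}+i-1\le h(P)\le h(X)+A(m(X),T]+A(T,e_i']. \tag{12}$$
Define
$$Z_i=e^{\theta(A(T,e_i']-i)},\qquad E_y(t)=e^{\theta A(y,t]-\kappa(t-y)},\qquad w(y)=\max_{y\le r\le y+\Delta}e^{-\phi(r-u)} .$$
Combining (4), (12) and $m(X)\le r(X)\le m(X)+\Delta$ gives
$$Z_i\,w(m(X))\,E_{m(X)}(T)\ge e^{a-\theta-\kappa\Delta}.$$
Let $\Sigma=\sum_y w(y)E_y(T)$, where $y$ runs over all honest mining epochs in $[0,T]$, including $0$. We have shown that failure implies
$$\sup_iZ_i\ge e^{a-\theta-\kappa\Delta}/\Sigma. \tag{13}$$

Condition on the full history up to $T$, which determines $\Sigma$. Then $Z_0=1$, and $Z$ is a product of independent factors, each with mean
$$e^{-\theta}\,\mathbb Ee^{\kappa U}=\frac{1-\kappa-\kappa\Delta}{(1-\kappa)e^{-\kappa\Delta}}\le1 .$$
The inequality holds because $(1-\kappa)e^{-\kappa\Delta}\ge(1-\kappa)(1-\kappa\Delta)\ge1-\kappa-\kappa\Delta$. By Ville's maximal inequality for nonnegative supermartingales, (13) has conditional probability at most $e^{\theta+\kappa\Delta-a}\Sigma$.

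It remains to bound the mean of $\Sigma$. Each honest mining epoch $y$ is a stopping time. Since $\beta(e^\theta-1)=\kappa$, the process $(E_y(t))_{t\ge y}$ is a nonnegative martingale started at one. Optional stopping bounds the conditional mean of $E_y(T)\mathbf 1\{y\le T<\infty\}$, given the history up to $y$, by one. Summing over the honest epochs, which have rate one, gives
$$\mathbb E[\Sigma;\,T<\infty]\le w(0)+\int_0^\infty w(y)\,dy\le1+(2+\Delta).$$
This proves the theorem. ∎

### D. Proof of Theorem 3

Put $x=\ln(1/\epsilon)$. By enlarging $C$, we may assume that $x$ is large. Write $u=t_k$, $\tau=T_k-u$, $\tilde G(t)=G(u+t)-G(u)$ and $\tilde\Lambda(t)=\theta\tilde G(t)-\kappa t$. We may assume $\mathbb E\tau<\infty$.

*The risk at confirmation.* In the slow network, an honest block of height $i+1$ can be mined exactly when the first block of height $i$ has been delivered. So $\hat h=G$ until the attacker publishes. The SP sees nothing of the attack before it confirms. Hence $\tau$ is the same as in the run with no attacker, and $(\tau,\tilde G)$ is independent of $A$.

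After confirmation, the honest height rises by at most one per honest block. The fork therefore makes up $d$ blocks with probability at least $\beta^d$. With $\pi_i(\mu)=e^{-\mu}\mu^i/i!$, it follows that
$$\mathbb E[e^xR(\tau)]\le1,\qquad R(t)=\sum_{i\ge0}\pi_i(\beta t)\,\beta^{(\tilde G(t)+1-i)^+}. \tag{14}$$
We shall use
$$\pi_i(\beta t)=e^{\kappa t-\theta i}\pi_i(gt),\qquad \ln\pi_i(\mu)\ge-1-\tfrac12\ln(i+1)-\frac{(i-\mu)^2}{\mu}. \tag{15}$$
The inequality is trivial for $i=0$. For $i\ge1$ it follows from $i!\le e\sqrt i\,(i/e)^i$ and $\ln y\le y-1$.

Let $t_\pm=x/D\pm x^{2/3}$ and $V=\sup_{t\le t_+}|\tilde G(t)-gt|$. Doob's inequality and (2) with $y=\pm x^{-1/2}$ give $\Pr\{V>z\}\le Ce^{-z/\sqrt x}$. Hence $\mathbb EV^2\le Cx$, and the event $\mathcal E=\{V\le x^{3/5}\}$ has probability at least $1-x^{-2}$.

*Early confirmation is rare.* On $\mathcal E$ and for $t<t_-$, keep only the term $i=\lfloor gt\rfloor$ of $R(t)$. By (15), $\ln R(t)\ge-Dt-Cx^{3/5}$, and so $e^xR(t)\ge x^2$. Markov's inequality and (14) give
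$$\Pr\big(\mathcal E^c\cup\{\tau<t_-\}\big)\le2x^{-2}. \tag{16}$$

*The risk inside the window.* Let $\chi=\frac12\mathbf 1_{\{\Delta>0\}}\ln x$. We claim that, on $\mathcal E$ and for $t_-\le t\le t_+$,
$$\ln R(t)\ge-\tilde\Lambda(t)-\chi-C_2(1+V^2/x). \tag{17}$$
For $\Delta>0$, apply (15) to the single term $i=\tilde G(t)+1$. For $\Delta=0$ we have $\beta=e^{-\theta}$, so each term with $0\le\tilde G(t)+1-i\le\sqrt x$ equals $e^{-\tilde\Lambda(t)-\theta}\pi_i(t)$. There are at least $\sqrt x$ such terms, and each has $\pi_i(t)\ge x^{-1/2}e^{-C(1+V^2/x)}$. Summing them proves (17).

*Conclusion.* Let $\tau'=\min\{\max(\tau,t_-),t_+\}$ and
$$Y=x-\tilde\Lambda(\tau')-\chi-C_2(1+V^2/x).$$
We bound $Y$ on three events.

- On $\mathcal E\cap\{t_-\le\tau\le t_+\}$, inequality (17) gives $Y\le\ln(e^xR(\tau))\le e^xR(\tau)$.
- On $\mathcal E\cap\{\tau>t_+\}$, we have $\tilde\Lambda(t_+)\ge Dt_+-\theta x^{3/5}\ge x$, so $Y\le0$.
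- On the event in (16), $Y\le x+\kappa t_+\le Cx$.

Thus $\mathbb EY\le2$. By (3) and $\mathbb EV^2\le Cx$, we obtain $D\,\mathbb E\tau'\ge x-\chi-C$. Finally, (16) gives $\mathbb E\tau\ge\mathbb E\tau'-t_-\Pr\{\tau<t_-\}\ge\mathbb E\tau'-1$. ∎

### E. Proof of Proposition 1

We keep the notation of Appendix D. The private attack succeeds with probability bounded away from zero while $N$ or $\tau_0$ stays bounded. So these parameters tend to infinity as $\epsilon\to0$.

*Part 1.* In the slow network, every covering honest block has height above $G(u)$, and every honest block of height at least $G(u)+2$ is covering. The depth-$N$ rule therefore confirms with $N\le\tilde G(\tau)\le N+1$.

The interval $(u,u+\tau]$ contains the $N-1$ gaps between the first $N$ pacers after $u$. These gaps are independent copies of $U$, so $\mathsf L\ge(N-1)/g$. The private attack succeeds if they contain at least $N+2$ adversarial blocks. The count in one gap has mean $\beta/g<1$ and moment generating function $\mathbb Ee^{\beta(e^y-1)U}$. Cramér's theorem [21] gives
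$$\mathsf S\ge\exp\{-ND_{\rm fix}/g-o(N)\},$$
and the latency bound follows.

The function maximized in $D_{\rm fix}$ vanishes at $0$, has positive derivative there, and tends to $-\infty$ as $\beta(e^y-1)\uparrow1$. Its maximum is thus positive and is attained at some $y_0>0$. Since $U$ is not constant, Jensen's inequality is strict, and
$$D_{\rm fix}<gy_0-\beta(e^{y_0}-1)\le\max_y\{gy-\beta(e^y-1)\}=D .$$

*Part 2.* Take $g'\in(\beta,g)$ close to $g$. By Cramér's theorem for the cycle lengths, the event $3\le\tilde G(\tau_0)\le g'\tau_0$ has probability at least $\exp\{-C(g-g')^2\tau_0-o(\tau_0)\}$. On this event the SP knows a covering block at $u+\tau_0$, and it confirms then.

Independently, the fork has more than $g'\tau_0$ blocks with probability $\exp\{-D(g')\tau_0-o(\tau_0)\}$, where
$$D(g')=g'\ln(g'/\beta)-g'+\beta=D-\theta(g-g')+O\big((g-g')^2\big).$$
If both events occur, the request fails. For $g'$ close enough to $g$, the total exponent $D'=D(g')+C(g-g')^2$ is less than $D$. Since $\mathsf L\ge\tau_0$, the claim follows.

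*Part 3.* We use a balancing attack (cf. [22]) in the slow network. Suppose that no honest block is mined in $(u,u+\Delta]$ and that the following pattern then occurs $N$ times in a row: after the next honest block, exactly one more is mined within time $\Delta$, and none in the further interval of length $\Delta$. This event has probability $e^{-\Delta}(\Delta e^{-2\Delta})^N$.

Each occurrence produces two blocks of equal height. By breaking ties, the attacker arranges them into two disjoint branches of length $N$. The SP confirms the first block of one branch, while another honest node keeps the other branch. Hence $\mathsf S\le\epsilon$ forces
$$N\ge\frac{\ln(1/\epsilon)-\Delta}{2\Delta-\ln\Delta}.$$
Together with $\mathsf L\ge(N-1)/g$, this proves the claim. ∎
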